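# Complexity of Agenda Safety: A General Hardness Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

An agenda is safe for a class of judgment aggregation procedures if none of them can turn consistent individual judgments into an inconsistent outcome. Endriss, Grandi and Porello proved that deciding safety is $\Pi_2^p$-complete for five kinds of classes and asked how far this extends. For a fixed number $n\geqslant2$ of individuals, we prove three results.

1. Safety is $\Pi_2^p$-hard for every class of complement-free procedures with the following property. On each large agenda whose proper subagendas are logically independent, the class contains an independent and unanimous procedure whose outcome is not always included in some individual's judgment set.
2. If that procedure is also monotonic, neutral or complete, hardness persists when each issue has at most three variables and each variable occurs in at most two issues. For the majority rule, neither bound can be lowered unless NP = coNP.
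3. We determine the complexity of safety for every systematic procedure given by a fixed family of winning coalitions and, for odd $n$, for every combination of the standard axioms.

We also show that it is $\Pi_2^p$-complete to decide whether an agenda admits a non-dictatorial procedure that is independent, unanimous, complete and consistent.

## 1. Introduction

In judgment aggregation (JA), several individuals give their verdicts on logically connected propositions, and a procedure combines these into the verdicts of the group (List & Pettit, 2002). The group may contradict itself even when none of its members does. Suppose three engineers report on whether a first valve is open ($p$), whether a second one is open ($q$), and whether exactly one of them is open ($p\oplus q$):

| | $p$ | $q$ | $p\oplus q$ |
|---|---|---|---|
| Engineer 1 | Yes | Yes | No |
| Engineer 2 | Yes | No | Yes |
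| Engineer 3 | No | Yes | Yes |
| Majority | Yes | Yes | Yes |

The last row is inconsistent, so this agenda is not *safe* for the majority rule. It is safe for the parity rule, which accepts a formula when one or three engineers do. For the agenda with the issues $p$ and $p\wedge q$, the two rules exchange roles.

Because safety depends on the procedure in this way, its complexity has been studied case by case. Endriss, Grandi, and Porello (2012, Theorem 26) proved $\Pi_2^p$-completeness for the majority rule, for three axiomatically defined classes, and for certain classes of uniform quota rules. They asked whether some other relevant class has a safety problem of different complexity. Endriss, de Haan, and Szeider (2015) later showed that, for the majority rule, hardness survives constant bounds on formula size and variable degree.

We construct agendas that are hard for many procedures at once. Call a procedure *representative* if its outcome is always included in the judgment set of some individual. Such a procedure is consistent for trivial reasons. Call an agenda *almost free* if deleting any one issue leaves the others logically independent. Our contributions are the following.

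- **General hardness.** Fix the number of individuals, and take a class of procedures that never accept a formula together with its complement. Suppose that on every large almost free agenda it contains an independent, unanimous, non-representative procedure. Then its safety problem is $\Pi_2^p$-hard (Theorem 9). The procedure need not be anonymous, neutral, monotonic or complete, and it may depend on the agenda in an arbitrary way.

- **Sharp syntactic restrictions.** This holds over every finite set of connectives that is not purely affine, conjunctive or disjunctive. If the procedure is monotonic, neutral or complete, it also holds, over the usual connectives, with three variables per issue and two issues per variable. For the majority rule, each of these restrictions is optimal unless NP = coNP.

- **Classifications.** For an odd number $n\geqslant3$ of individuals, every combination of the axioms of Endriss et al. (2012) has a safety problem that is trivial or $\Pi_2^p$-complete (Theorem 10). For a systematic procedure with fixed winning coalitions, the problem is trivial, coNP-complete or $\Pi_2^p$-complete, and we say which (Theorem 11). The same reduction settles the complexity of recognising the agendas that permit non-dictatorial aggregation (Theorem 12).

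Section 2 fixes the framework. Section 3 treats safety and Section 4 treats non-dictatorial aggregation. Section 5 discusses earlier work, and Section 6 lists open questions. All reductions are polynomial-time many-one reductions.

## 2. The Formal Framework

We use the framework of Endriss et al. (2012), in which agendas may contain tautologies and contradictions.

### 2.1 Notation and Terminology

The complement ${\sim}\varphi$ of a formula $\varphi$ is obtained by removing its leading negation if it has one, and by adding one otherwise. We write $\alpha\oplus\beta$ for $\alpha\leftrightarrow\neg\beta$. A formula is *contingent* if it is neither a tautology nor a contradiction.

**Definition 1.** *An **agenda** is a finite nonempty set $\Phi$ of propositional formulas, none doubly negated, that is closed under complementation. Its **issues** are the pairs $\{\varphi,{\sim}\varphi\}\subseteq\Phi$.*

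We specify an agenda by listing one formula per issue, cancelling leading double negations, and we refer to an issue by its listed formula. A *pattern on* a set of issues selects one formula from each of them. Equivalently, it gives each listed formula a *verdict* in $\{0,1\}$. Without qualification, a *pattern* is a pattern on all issues. The *distance* between two patterns is the number of issues on which they differ. We write $\mathcal J(\Phi)$ for the set of consistent patterns.

**Definition 2.** *An agenda has **width** $w$ if each formula contains at most $w$ distinct variables. It has **degree** $d$ if each variable occurs in at most $d$ issues.*

For a finite set $B$ of Boolean functions, a *$B$-agenda* is one whose listed formulas use only connectives from $B$. We call $B$ *simple* if its members are all affine, or all conjunctions of some of their arguments, or all disjunctions of some of their arguments. Constants are permitted in each of the three cases.

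Let $\mathcal N=\{1,\dots,n\}$ be the set of individuals. Except in Section 4, $n\geqslant2$ is a constant. A *profile* is a tuple $\boldsymbol J=(J_1,\dots,J_n)\in\mathcal J(\Phi)^n$. The *support* of $\varphi$ in it is $N^{\boldsymbol J}_\varphi=\{i\mid\varphi\in J_i\}$.

**Definition 3.** *A **procedure** on $\Phi$ is a function $F:\mathcal J(\Phi)^n\to2^\Phi$. It is **consistent** if all its outcomes are satisfiable. It is **complete** if every outcome contains at least one formula from each issue, and **complement-free** if every outcome contains at most one.*

### 2.2 Axiomatic Properties

Each axiom below is quantified over all formulas $\varphi,\psi\in\Phi$ and all profiles $\boldsymbol J,\boldsymbol J'$.

- **Complement-Freeness** (CF): $F$ is complement-free.
- **Weak Rationality** (WR): $F$ is both complement-free and complete.
- **Unanimity** (U): $N^{\boldsymbol J}_\varphi=\mathcal N$ implies $\varphi\in F(\boldsymbol J)$.
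- **Anonymity** (A): permuting the individuals does not change the outcome.
- **Neutrality** (N): $N^{\boldsymbol J}_\varphi=N^{\boldsymbol J}_\psi$ and $\varphi\in F(\boldsymbol J)$ imply $\psi\in F(\boldsymbol J)$.
- **Independence** (I): $N^{\boldsymbol J}_\varphi=N^{\boldsymbol J'}_\varphi$ and $\varphi\in F(\boldsymbol J)$ imply $\varphi\in F(\boldsymbol J')$.
- **Systematicity** (S): $N^{\boldsymbol J}_\varphi=N^{\boldsymbol J'}_\psi$ and $\varphi\in F(\boldsymbol J)$ imply $\psi\in F(\boldsymbol J')$.
- **I-Monotonicity** ($\mathrm M^{\mathrm I}$): $N^{\boldsymbol J}_\varphi\subsetneq N^{\boldsymbol J'}_\varphi$ and $\varphi\in F(\boldsymbol J)$ imply $\varphi\in F(\boldsymbol J')$.
- **N-Monotonicity** ($\mathrm M^{\mathrm N}$): $N^{\boldsymbol J}_\varphi\subsetneq N^{\boldsymbol J}_\psi$ and $\varphi\in F(\boldsymbol J)$ imply $\psi\in F(\boldsymbol J)$.

By *monotonic* we mean I-monotonic.

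If $F$ is independent and $\varphi$ is contingent, there is a unique family $\mathcal W_\varphi\subseteq2^{\mathcal N}$ of *winning coalitions* such that $\varphi\in F(\boldsymbol J)\Leftrightarrow N^{\boldsymbol J}_\varphi\in\mathcal W_\varphi$. Any single family $\mathcal W\subseteq2^{\mathcal N}$ defines, on every agenda, the systematic procedure
$$F_{\mathcal W}(\boldsymbol J)=\{\varphi\in\Phi\mid N^{\boldsymbol J}_\varphi\in\mathcal W\}.$$
The *uniform quota rule* with quota $m$ is the case $\mathcal W=\{C\mid |C|\geqslant m\}$. For odd $n$, the quota $(n+1)/2$ gives the *majority rule*.

**Definition 4.** *A procedure $F$ is **representative** if for every profile $\boldsymbol J$ there is an $i$ with $F(\boldsymbol J)\subseteq J_i$. An individual $i$ who serves for all profiles is a **vetoer**. If $F(\boldsymbol J)=J_i$ for a fixed $i$ and all $\boldsymbol J$, then $F$ is a **dictatorship**.*

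## 3. Safety of the Agenda

We first identify agenda properties that rule out non-representative procedures. We then prove upper bounds, construct hard agendas with those properties, and combine the results.

### 3.1 Problem Definition

A *class* $\mathcal F$ assigns to every agenda $\Phi$ a set $\mathcal F_\Phi$ of procedures on $\Phi$. We write $\mathcal F[\mathrm{AX}]$ for the class of all procedures satisfying a list AX of axioms. A single procedure defined on every agenda also counts as a class.

> SAFETY($\mathcal F$)
> **Instance:** Agenda $\Phi$.
> **Question:** Is $\Phi$ *safe* for $\mathcal F$, that is, is every $F\in\mathcal F_\Phi$ consistent?

### 3.2 Agenda Properties

**Definition 5.** *An agenda is **free** if all patterns are consistent. It is **almost free** if no two inconsistent patterns are at distance 1.*

Equivalently, an agenda is almost free if every pattern on all but one of its issues is consistent. A free agenda is safe for every class of complement-free procedures. The next three properties will have the opposite effect.

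**Definition 6.** *Let $k\geqslant3$.*

*(i) An agenda is **$k$-entangled** if it is almost free, has more than $k$ issues, and every pattern on at most $k$ issues extends to an inconsistent pattern.*

*(ii) It is **$k$-separated** if any two distinct inconsistent patterns are at distance greater than $k$.*

*(iii) It has **$k$ exits** if there are disjoint nonempty sets $E_1,\dots,E_k$ of issues such that, for each $j$, no two inconsistent patterns differ on every issue in $E_j$.*

### 3.3 Linking Agenda Properties and Axioms

**Lemma 1.** *Let $\Phi$ be $k$-entangled and $k$-separated, with $k\geqslant n$. Then every consistent, independent and unanimous procedure on $\Phi$ is representative.*

*Proof.* Suppose such a procedure $F$ is not representative. Then there are a profile $\boldsymbol J$ and formulas $\varphi_i\in F(\boldsymbol J)\setminus J_i$, one for each $i\in\mathcal N$. Since $F(\boldsymbol J)$ is consistent, $\Delta=\{\varphi_1,\dots,\varphi_n\}$ is a pattern on at most $k$ issues. Extend it to an inconsistent pattern $b$.

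Let $J_i'$ agree with $J_i$ on the issues of $\Delta$ and with $b$ elsewhere. Its distance from $b$ is between $1$ and $k$, so it is consistent. In the profile $\boldsymbol J'$, the formulas of $\Delta$ are accepted by independence, and the other formulas of $b$ by unanimity. Hence $b\subseteq F(\boldsymbol J')$, a contradiction. □

Our agendas of width 3 and degree 2 will not be $k$-separated. With one further axiom, exits are a sufficient substitute.

**Lemma 2.** *Let $\Phi$ be $k$-entangled with $k$ exits, and let $F$ be a consistent and independent procedure on $\Phi$.*

*(a) If $k\geqslant n$ and $F$ is unanimous and monotonic, then $F$ is representative.*

*(b) If $k\geqslant n$ and $F$ is neutral, then $F$ has a vetoer.*

*(c) For any $n$, if $F$ is unanimous and complete, then $F$ is a dictatorship.*

*Proof.* Since $\Phi$ is almost free and has at least four issues, every pattern on two issues is consistent. In particular, all families $\mathcal W_\varphi$ are defined.

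(a) Suppose not, and choose $\boldsymbol J$, $\varphi_i$, $\Delta$ and $b$ as in the proof of Lemma 1. Let $J_i'$ be $b$ with $\varphi_i$ replaced by its complement. This pattern is consistent because $\Phi$ is almost free. The support of $\varphi\in\Delta$ in $\boldsymbol J'$ is $\{i\mid\varphi_i\neq\varphi\}$, which includes $N^{\boldsymbol J}_\varphi$. So $\Delta\subseteq F(\boldsymbol J')$ by independence and monotonicity. The rest of $b$ is accepted by unanimity, a contradiction.

For the other two parts we use the following claim.

> $(*)$ If all families $\mathcal W_\varphi$ equal one family $\mathcal W$, then any $C_1,\dots,C_k\in\mathcal W$, not necessarily distinct, have a common member.

Suppose they have none, and take an inconsistent pattern $b$. Let each formula of $b$ on an issue in $E_j$ have support $C_j$, and let each remaining formula of $b$ have support $C_1$. Every individual lies outside some $C_j$. Her pattern then differs from $b$ throughout $E_j$ and is therefore consistent. So we have defined a profile, and its outcome includes $b$. This contradiction proves $(*)$.

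(b) Two formulas from different issues can be given any common support. Neutrality therefore makes their families equal, and it follows that all families are equal. If no individual belonged to every winning coalition, we could choose for each $i$ a winning coalition omitting $i$. As $n\leqslant k$, this would contradict $(*)$. An individual who belongs to every winning coalition is a vetoer.

(c) Let $\varphi$ and $\psi$ come from different issues, and let $C\in\mathcal W_\varphi$. Extend $\{\varphi,{\sim}\psi\}$ to an inconsistent pattern $b$. Give the members of $C$ the pattern $b$ with ${\sim}\psi$ replaced by $\psi$. Give everyone else $b$ with $\varphi$ replaced by ${\sim}\varphi$. Both patterns are consistent.

The outcome includes $b\setminus\{{\sim}\psi\}$. By consistency it omits ${\sim}\psi$, so by completeness it contains $\psi$, whose support is $C$. Thus $\mathcal W_\varphi\subseteq\mathcal W_\psi$, and all families equal one family $\mathcal W$.

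By completeness, $\mathcal W$ contains each coalition or its complement. If $C,C'\in\mathcal W$, then $(*)$ excludes $\mathcal N\setminus(C\cap C')$ from $\mathcal W$, so $C\cap C'\in\mathcal W$. Hence $\bigcap\mathcal W$ belongs to $\mathcal W$, and it is nonempty by $(*)$. So $F$ has a vetoer, and a complete procedure with a vetoer is a dictatorship. □

### 3.4 Membership Results

**Lemma 3.** *Let $F$ be a procedure, defined on every agenda, whose outcome is computable in polynomial time from the agenda and the profile. Then* SAFETY($F$) *is in $\Pi_2^p$. It is in* coNP *when restricted to agendas of width 2, or to $B$-agendas for a simple set $B$.*

*Proof.* To certify that an agenda is unsafe, guess $n$ truth assignments. Compute the profile they induce and its outcome, and test the outcome for consistency with an NP oracle.

In the restricted cases the oracle is unnecessary. For width 2, the test is an instance of 2-SAT. For simple $B$, each listed formula can be rewritten bottom-up as a constant or as an affine form, a conjunction of variables, or a disjunction of variables, according to the type of $B$. The test is then a linear system over $\mathbb F_2$, a Horn instance, or a dual Horn instance. □

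For axiomatic classes, we obtain membership without characterising the safe agendas.

**Lemma 4.** SAFETY($\mathcal F[\mathrm{AX}]$) *is in $\Pi_2^p$ for every list* AX *of axioms from Section 2.2.*

*Proof.* Identify a set $K\subseteq\Phi$ with its characteristic function. The *table* of a procedure $F$ is
$$T_F=\{(\varphi,\,N^{\boldsymbol J}_\varphi,\,F(\boldsymbol J)(\varphi))\mid\varphi\in\Phi,\ \boldsymbol J\in\mathcal J(\Phi)^n\}.$$
Each of (I), (S) and ($\mathrm M^{\mathrm I}$) says exactly that certain pairs of triples do not both occur in $T_F$. Call a set $T\subseteq\Phi\times2^{\mathcal N}\times\{0,1\}$ *admissible* if it avoids the pairs forbidden by those of these axioms that are in AX. If (A) is in AX, we also require $T$ to be invariant under permutations of $\mathcal N$.

The other six axioms concern one profile at a time. Call $K$ a *$T$-outcome* at $\boldsymbol J$ if $(\varphi,N^{\boldsymbol J}_\varphi,K(\varphi))\in T$ for all $\varphi$, and $K$ obeys at $\boldsymbol J$ those of the six that are in AX. These conditions form a 2-CNF in the bits $K(\varphi)$. The existence of a $T$-outcome at a given profile can thus be decided in polynomial time.

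We claim that $\Phi$ is unsafe if and only if there is an admissible $T$ such that every profile has a $T$-outcome and some profile has an inconsistent one.

If $F\in\mathcal F_\Phi[\mathrm{AX}]$ is inconsistent, take $T=T_F$. Conversely, given $T$, define $F$ by selecting a $T$-outcome at each profile, including the inconsistent one. If (A) is in AX, profiles that are permutations of each other have the same $T$-outcomes, and we select the same one for all of them. Since $T_F\subseteq T$, the procedure $F$ satisfies AX. This proves the claim.

As $n$ is constant, $T$ has polynomial size. Guess an admissible $T$, together with $n$ truth assignments and a $T$-outcome $K$ at the profile they induce. It remains to verify that $K$ is inconsistent and that every $n$-tuple of assignments induces a profile with a $T$-outcome. This is a coNP condition, so unsafety is in $\Sigma_2^p$. □

### 3.5 Hardness Results for Agenda Properties

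Fix $k\geqslant3$. We reduce from the $\Pi_2^p$-complete problem of deciding whether a sentence
$$Q=\forall x_1\cdots x_r\,\exists\boldsymbol y.\ \varphi(\boldsymbol x,\boldsymbol y)$$
is true (Stockmeyer, 1976).

The first step produces a CNF in which every clause is indispensable. Put $R=k+2r$ and reserve variables $p_1,p_1',\dots,p_R,p_R'$. For $w\in\{0,1\}^R$, a *$w$-assignment* is a truth assignment with $p_i\oplus p_i'=w_i$ for all $i$. Call $w$ *bad* if it has the form $(0^k,\boldsymbol x,\boldsymbol x)$ with $\varphi(\boldsymbol x,\cdot)$ unsatisfiable. Bad vectors exist exactly when $Q$ is false, and no two of them differ in just one position.

**Lemma 5.** *From $Q$ one can compute in polynomial time a CNF $\Gamma$, with nonempty clauses and with all $p_i,p_i'$ among its variables, such that:*

*(i) some $w$-assignment satisfies $\Gamma$ if and only if $w$ is not bad;*

*(ii) for every $w$ and every clause of $\Gamma$, some $w$-assignment satisfies all the other clauses;*

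*(iii) every variable of $\Gamma$ occurs both positively and negatively.*

*Proof.* Start with the formula
$$e_1\vee\dots\vee e_k\ \vee\ \bigvee_{i=1}^r(x_i\oplus\hat x_i)\ \vee\ \varphi(\boldsymbol x,\boldsymbol y).$$
It can be satisfied by a choice of $\boldsymbol y$ exactly when $(\boldsymbol e,\boldsymbol x,\hat{\boldsymbol x})$ is not bad. Replace the $i$th of these $R$ variables by $a_i\oplus a_i'$, where $a_i,a_i'$ are new. Convert the result to CNF using auxiliary variables (Tseitin, 1968). Add the binary clauses expressing $p_i\leftrightarrow a_i$ and $p_i'\leftrightarrow a_i'$. Finally, remove tautological clauses and repeated literals.

The resulting CNF $\gamma_1\wedge\dots\wedge\gamma_s$ has property (i). No clause mentions a variable twice, and none mentions both $p_i$ and $p_i'$. Hence, for every $w$, the literals of any one clause can be given arbitrary values by a $w$-assignment.

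We now apply the selector construction of Papadimitriou and Wolfe (1988). Take new variables $t_1,\dots,t_s$ and put $\tau_j=\bigvee_{h\neq j}t_h$. The clauses of $\Gamma$ are
$$\gamma_j\vee\tau_j,\qquad {\sim}\ell\vee\neg t_j\vee\tau_j\quad(\ell\text{ a literal of }\gamma_j),\qquad\neg t_j\vee\neg t_h\quad(j<h).$$
Property (iii) is immediate. For (i) and (ii), distinguish three cases.

- If no selector is true, $\Gamma$ reduces to $\gamma_1\wedge\dots\wedge\gamma_s$.
- If only $t_j$ is true, $\Gamma$ reduces to $\gamma_j$ and the complements of its literals, which is unsatisfiable. Making all literals of $\gamma_j$ false violates only $\gamma_j\vee\tau_j$. Making just $\ell$ true violates only ${\sim}\ell\vee\neg t_j\vee\tau_j$.
- If two or more selectors are true, $\Gamma$ is false. If these are exactly $t_j$ and $t_h$, only $\neg t_j\vee\neg t_h$ is violated.

This establishes both properties. □

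Next we turn $\Gamma$ into an agenda $\Psi$. For each literal $\ell$ of $\Gamma$, take a rooted tree in which every inner node has two children and the leaves correspond to the occurrences of $\ell$. If $\ell$ occurs once, the tree is a single node. All nodes are new variables, and $z_\ell$ denotes the root. The issues of $\Psi$ are as follows.

| Type | One for each | Formula |
|---|---|---|
| choice | variable $v$ of $\Gamma$ | $(v\wedge z_{\neg v})\vee(\neg v\wedge z_v)$ |
| split | inner node $z$, with children $z',z''$ | $(z'\wedge z'')\oplus z$ |
| clause | clause of $\Gamma$ | the $\oplus$-sum of the leaves for its literal occurrences |
| link | $i\leqslant R$ | $p_i\oplus p_i'$ |

A variable of $\Gamma$ occurs in its choice issue and in at most one link. A tree node occurs in one issue above it (choice or split) and one below it (split or clause). So $\Psi$ has degree 2.

**Lemma 6.** *The agenda $\Psi$ has the following properties.*

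*(a) Every pattern whose vector of link verdicts is not bad is consistent.*

*(b) $\Psi$ is almost free.*

*(c) If $Q$ is false, every pattern on the choice issues extends to an inconsistent pattern.*

*Proof.* Fix verdicts on the splits of a tree, and write $\varepsilon_z$ for the verdict at $z$. They can be met in two ways:

- *downwards*, from any value at the root, by giving both children of each inner node $z$ the value $z\oplus\varepsilon_z$;
- *upwards*, from any values at the leaves, by setting $z=(z'\wedge z'')\oplus\varepsilon_z$.

Now take a pattern with link verdicts $w$, and a $w$-assignment $\sigma$ to the variables of $\Gamma$. Under $\sigma$, each choice issue takes the value of the root of the *false* literal. Set that root to the required verdict and fill its tree downwards.

The leaves of the true literals are then *adjustable*: whatever values we give them, filling their trees upwards meets all link, choice and split verdicts. Each leaf belongs to exactly one clause issue. We can therefore meet, simultaneously, the verdicts of all clauses that have an adjustable leaf.

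(a) By Lemma 5(i), we may choose $\sigma$ to satisfy $\Gamma$. Every clause then has an adjustable leaf.

(b) We delete one issue and show that arbitrary verdicts on the others can be met.

- If it is a link, choose the missing bit of $w$ so that $w$ is not bad, and use (a).
- If it is a clause, use Lemma 5(ii) to choose $\sigma$ satisfying all other clauses.
- If it is the split at $z$, the two subtrees under $z$ can be filled upwards for any $\sigma$, so their leaves are adjustable. Pick one of these leaves, and choose $\sigma$ to satisfy all clauses except possibly the one containing it.
- If it is the choice issue for $v$, both trees of $v$ can be filled upwards, and the previous argument applies.

(c) Give the links a bad vector $w$ of verdicts. For a root $z$, let $\kappa(z)$ be the prescribed verdict of its choice issue. For every other node, let $\kappa(z)=1$. Give the split at $z$ the verdict $1\oplus\kappa(z)$. Give each clause the verdict $1\oplus\bigoplus_z\kappa(z)$, with $z$ ranging over its leaves.

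Suppose an assignment meets all these verdicts. It is a $w$-assignment, so it falsifies some clause $\gamma$ of $\Gamma$. The root $z$ of any false literal has the value $\kappa(z)$. Whenever an inner node $z$ has the value $\kappa(z)$, its split forces $z'\wedge z''=1$, so both children have their $\kappa$-values too. Thus every leaf of $\gamma$ has its $\kappa$-value, contradicting the verdict on $\gamma$. □

We now replace each sum by a chain. This reduces the width, and it also creates entanglement and exits.

**Lemma 7.** *For every fixed $k\geqslant3$, one can compute from $Q$ in polynomial time an almost free agenda $\Phi$ of width 3 and degree 2, with more than $k$ issues, such that:*

*(i) if $Q$ is true, then $\Phi$ is free;*

*(ii) if $Q$ is false, then $\Phi$ is $k$-entangled and has $k$ exits.*

*Proof.* Every split, clause and link issue of $\Psi$ is a sum $\alpha_1\oplus\dots\oplus\alpha_t$, where $\alpha_1$ has at most two variables and the other summands are variables. Let $q$ be the least odd number exceeding $k$ and every such $t$. Keep the choice issues, and replace each sum by a *chain* of $q$ issues
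$$\alpha_1\oplus s_1,\quad s_1\oplus\alpha_2\oplus s_2,\quad\dots,\quad s_{q-2}\oplus\alpha_{q-1}\oplus s_{q-1},\quad s_{q-1}\oplus\alpha_q.$$
The variables $s_j$ are new for each chain, and $\alpha_j$ is omitted for $j>t$. The resulting agenda $\Phi$ has width 3, degree 2 and more than $k$ issues.

The members of a chain sum to the issue it replaces. Moreover, for any values of the old variables, any $q-1$ members can be given arbitrary values: solve for the $s_j$ from both ends towards the remaining member. Define the *contraction* of a pattern of $\Phi$ by summing its verdicts modulo 2 over each chain. It follows that a pattern of $\Phi$ is consistent if and only if its contraction is a consistent pattern of $\Psi$.

Patterns at distance 1 have contractions at distance 1, so $\Phi$ is almost free by Lemma 6(b). Part (i) follows from Lemma 6(a).

For (ii), prescribe verdicts on at most $k$ issues. By Lemma 6(c), $\Psi$ has an inconsistent pattern $c$ that respects those prescribed on choice issues. As $q>k$, every chain has a member with no prescribed verdict. We can therefore complete the prescription to a pattern with contraction $c$. So $\Phi$ is $k$-entangled.

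Finally, let $E_1,\dots,E_k$ be the chains of the first $k$ links. Bad vectors begin with $0^k$. By Lemma 6(a), every inconsistent pattern thus has an even number of verdicts 1 in each $E_j$. Since $|E_j|=q$ is odd, two such patterns cannot differ throughout $E_j$. □

The last construction separates the inconsistent patterns by means of an error-correcting code. It also accommodates any non-simple set of connectives.

**Lemma 8.** *Fix $k\geqslant3$ and a finite non-simple set $B$. From an almost free agenda $\Phi$ of width 3 and degree 2, one can compute in polynomial time a $k$-separated $B$-agenda $\Phi'$ with at least as many issues, such that:*

*(i) the formula size and degree of $\Phi'$ are bounded in terms of $k$ and $B$;*

*(ii) $\Phi'$ is free if $\Phi$ is free, and $k$-entangled otherwise.*

*Proof.* Put $L=2^{2k}$. Let $D_0$ and $D_1$ be the subsets of $\{0,1\}^L$ consisting of the truth tables of the polynomials
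$$\xi_1\cdots\xi_k+g\qquad\text{and}\qquad\xi_{k+1}\cdots\xi_{2k}+g,$$
respectively. Here $g$ ranges over the multilinear polynomials of degree less than $k$ in $\xi_1,\dots,\xi_{2k}$ over $\mathbb F_2$. We need three facts.

1. $D_0$ and $D_1$ are disjoint. Each is closed under negating all bits, and neither contains $0^L$ or $1^L$.
2. Distinct words of $D_0\cup D_1$ differ in at least $2^k>k$ positions. This is the minimum distance of the Reed–Muller code: a nonzero multilinear polynomial of degree at most $k$ in $2k$ variables is nonzero at $2^k$ or more points (MacWilliams & Sloane, 1977).
3. Any values at $k$ or fewer positions extend to a word of $D_0$, and also to a word of $D_1$. Indeed, each of these points can be singled out from the others by a product of at most $k-1$ affine functions. So $g$ can take arbitrary values on them.

Replace each variable $v$ of $\Phi$ by $v'\oplus v''$, and write $\tilde\beta$ for what an issue $\beta$ becomes. Call the variables $v',v''$ *shared*. For each $\beta$, introduce private variables $u=(u_1,\dots,u_L)$ and $t$. Together with the variables of $\tilde\beta$, these number $h\leqslant L+7$. Add $h$ further private variables as padding. On these $2h$ variables define
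$$G_\beta=\begin{cases}0^L&\text{if fewer than $h$ of them are true,}\\ 1^L&\text{if more than $h$ are true,}\\ u&\text{if exactly $h$ are true and }u\notin D_{1-\tilde\beta},\\ (t,\dots,t)&\text{if exactly $h$ are true and }u\in D_{1-\tilde\beta}.\end{cases}$$
The padding can always bring the number of true variables to $h$. With Fact 1, this gives:

> $(\dagger)$ For fixed values of the shared variables, $G_\beta$ attains exactly the words outside $D_{1-\tilde\beta}$.

Every coordinate of $G_\beta$ is monotone, because it is 0 below the middle layer and 1 above it. Every coordinate is also self-dual, meaning that negating all inputs negates its value. To see this, note that negating all inputs preserves $\tilde\beta$ and, by Fact 1, the membership of $u$ in $D_0$ and in $D_1$.

By Post's (1941) classification, a non-simple set $B$ expresses every function of at least one of the following three kinds (see Beyersdorff, Meier, Thomas, & Vollmer, 2009, on the clones $\mathsf D_2$, $\mathsf S_{00}$ and $\mathsf S_{10}$):

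- the monotone self-dual functions;
- the functions $t'\vee f$, with $f$ monotone and nonconstant;
- the functions $t'\wedge f$, with $f$ monotone and nonconstant.

In the last two cases, combine all coordinates of $G_\beta$ in the indicated way with one more private variable $t'$. This preserves $(\dagger)$. In every case the coordinates are now expressible as $B$-formulas.

Let $\Phi'$ list these $L$ formulas for each issue $\beta$ of $\Phi$. Up to renaming variables, only finitely many functions arise, so we can use fixed formulas for them. Every variable occurs in at most $2L$ issues. This proves (i) and the time bound.

A pattern of $\Phi'$ is a family of words $(b_\beta)_\beta$. By $(\dagger)$, it is consistent if and only if some assignment to the variables of $\Phi$ gives $\beta$ the value $\varepsilon$ whenever $b_\beta\in D_\varepsilon$. If some $b_\beta$ lies outside $D_0\cup D_1$, such an assignment exists, because $\Phi$ is almost free. The set of inconsistent patterns of $\Phi'$ is therefore
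$$\bigcup_{c}\ \prod_\beta D_{c(\beta)},$$
where $c$ ranges over the inconsistent patterns of $\Phi$.

By Facts 1 and 2, $\Phi'$ is $k$-separated. In particular it is almost free, and its listed formulas name distinct issues. If $\Phi$ is free, the union is empty. Otherwise, Fact 3 and $L>k$ show that $\Phi'$ is $k$-entangled. □

### 3.6 Complexity of the Safety of the Agenda

The preceding lemmas combine to give our main result.

**Theorem 9.** *Fix $n\geqslant2$, and let $\mathcal F$ be a class of complement-free procedures. Suppose that, for every almost free agenda $\Phi$ with sufficiently many issues, $\mathcal F_\Phi$ contains an independent and unanimous procedure that is not representative.*

*(i) For every finite non-simple set $B$,* SAFETY($\mathcal F$) *is $\Pi_2^p$-hard on $B$-agendas whose formula size and degree are bounded by a constant depending only on $n$ and $B$.*

*(ii) If that procedure can always be chosen to be monotonic, neutral or complete, then* SAFETY($\mathcal F$) *is $\Pi_2^p$-hard on agendas of width 3 and degree 2. A neutral procedure need not be unanimous for this part.*

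*Proof.* Apply Lemma 7 with a parameter that is at least $n$, at least $3$, and at least the number of issues required by the hypothesis. Call the resulting agenda $\Phi$.

If $Q$ is true, then $\Phi$ is free and hence safe. If $Q$ is false, Lemma 2 shows that the procedure described in (ii) is inconsistent. This proves (ii).

For (i), apply Lemma 8 to $\Phi$ with $k=\max(n,3)$. If $Q$ is true, then $\Phi'$ is free and hence safe. Otherwise $\Phi'$ is $k$-entangled and $k$-separated, and it is unsafe by Lemma 1. □

The hypothesis is easy to check for systematic procedures. Suppose that for each $i$ some $C_i\in\mathcal W$ omits $i$. On an almost free agenda with more than $n$ issues, there is a profile in which the $i$th listed formula has support $C_i$ for every $i\leqslant n$. Then $F_{\mathcal W}$ accepts all $n$ formulas, while no individual does. So $F_{\mathcal W}$ is not representative.

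**Theorem 10.** *Fix an odd $n\geqslant3$ and any list* AX *of axioms from Section 2.2. If* AX *contains* (WR) *or* (CF), *then* SAFETY($\mathcal F[\mathrm{AX}]$) *is $\Pi_2^p$-complete, and remains so under either restriction of Theorem 9. Otherwise no agenda is safe.*

*Proof.* The majority rule satisfies every axiom, and the preceding observation applies to it. The first claim thus follows from Theorem 9 and Lemma 4. For the second, the procedure that always returns $\Phi$ is inconsistent and satisfies every axiom except (WR) and (CF). □

**Theorem 11.** *Fix $n\geqslant2$ and $\mathcal W\subseteq2^{\mathcal N}$.*

*(i) If some individual belongs to every coalition in $\mathcal W$, every agenda is safe for $F_{\mathcal W}$.*

*(ii) If $\mathcal W$ contains two complementary coalitions and $\emptyset\in\mathcal W$, no agenda is safe.*

*(iii) If $\mathcal W$ contains two complementary coalitions and $\emptyset\notin\mathcal W$,* SAFETY($F_{\mathcal W}$) *is* coNP-*complete.*

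*(iv) In all other cases,* SAFETY($F_{\mathcal W}$) *is $\Pi_2^p$-complete, even on agendas of width 3 and degree 2.*

*Proof.* In case (i) there is a vetoer.

If $\mathcal W$ contains two complementary coalitions, any contingent formula can be accepted together with its complement. So consider an agenda with no contingent formulas. It contains a contradiction, whose support is always $\emptyset$. If $\emptyset\in\mathcal W$, that contradiction is accepted, which gives (ii).

If $\emptyset\notin\mathcal W$, only tautologies are accepted on such an agenda. In case (iii), safety therefore means that no formula is contingent. This condition is in coNP. It is coNP-hard because, for a new variable $p$, the formula $p\wedge\psi$ is contingent exactly when $\psi$ is satisfiable.

In case (iv), $F_{\mathcal W}$ is complement-free, independent and neutral. By the observation above, it is not representative on large almost free agendas. Apply Theorem 9(ii) and Lemma 3. □

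In particular, safety for the uniform quota $m$ is $\Pi_2^p$-complete if $n/2<m<n$, coNP-complete if $1\leqslant m\leqslant n/2$, and trivial otherwise. By Theorem 9 and Lemma 3, $\Pi_2^p$-completeness extends to any set of quotas above $n/2$ that includes one below $n$. Together with Theorem 10, this covers the five kinds of classes treated by Endriss et al. (2012), now at width 3 and degree 2.

**The syntactic restrictions are optimal.** Assume NP $\neq$ coNP. By Lemma 3, safety for the majority rule is not $\Pi_2^p$-hard at width 2 or over a simple set of connectives. At degree 1, every agenda is safe for every unanimous and complement-free procedure. Such a procedure accepts all tautologies and hence no contradiction, so its outcome consists of satisfiable formulas on disjoint sets of variables.

**No hypothesis of Theorem 9(i) can be dropped.** Again assume NP $\neq$ coNP.

- *Non-representativeness.* Every agenda is safe for a class of representative procedures.
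- *Complement-freeness.* The uniform quota 1 meets the other hypotheses, and its safety problem is in coNP.
- *Unanimity.* The procedure that always returns the non-negated formulas meets the other hypotheses, and its safety problem is in NP.
- *Independence.* For odd $n\geqslant3$, return the majority outcome if it is consistent, and $J_1$ otherwise. This procedure is unanimous and always consistent. It is not representative on an almost free agenda with at least $2n$ issues. To see this, start from a consistent pattern $b$, and let individual $i$ reverse issue $2i-1$ and, if consistency requires it, issue $2i$. The outcome is $b$, which nobody holds.

## 4. Possibility of Non-Dictatorial Aggregation

Safety asks whether all procedures in a class are consistent. Our reduction also applies to the question of whether some acceptable procedure is.

> POSSIBILITY
> **Instance:** Agenda $\Phi$.
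> **Question:** Is there, for some $n\geqslant2$, a consistent, complete, independent and unanimous procedure on $\Phi$ that is not a dictatorship?

Form a directed graph on $\Phi$ with an arc from $\varphi$ to ${\sim}\psi$ whenever $\varphi$ and $\psi$ come from different issues and lie in a common minimally inconsistent subset of $\Phi$. The agenda is *totally blocked* if this graph is strongly connected. Dokow and Holzman (2010) proved the following for agendas of contingent formulas: the answer to POSSIBILITY is negative if and only if $\Phi$ is totally blocked and $\mathcal J(\Phi)$ is not an affine subspace over $\mathbb F_2$.

**Theorem 12.** POSSIBILITY *is $\Pi_2^p$-complete, even on agendas of width 3 and degree 2.*

*Proof.* For membership, we certify a negative answer using an NP oracle. First delete the non-contingent issues. All individuals and all procedures under consideration agree on these, so the answer does not change. If no issue remains, the answer is negative.

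Otherwise, guess a strongly connected set of arcs, with a witnessing minimally inconsistent set for each. Also guess three consistent patterns whose sum modulo 2 is inconsistent. Such a triple exists exactly when $\mathcal J(\Phi)$ is not affine. Polynomially many oracle queries verify all these guesses.

For hardness, use Lemma 7 with $k=3$. If $Q$ is true, the majority rule for three individuals gives a positive answer. If $Q$ is false, Lemma 2(c) leaves only dictatorships, for every $n$. □

## 5. Related Work: Safety and Its Proof Techniques

The closest results are those of Endriss et al. (2012) and Endriss et al. (2015). The former characterise the safe agendas for each of their classes and prove hardness for each characterisation. The latter give a parameterised analysis for the majority rule, including hardness for bounded formula size and degree. Theorem 9 needs no characterisation of safe agendas, and it covers procedures without symmetry or monotonicity.

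Kirousis, Kolaitis, and Livieratos (2021) solve the possibility problem in polynomial time when the consistent patterns are listed explicitly. For agendas given by formulas they obtain upper and lower bounds that do not match, and Theorem 12 supplies the exact complexity. Freeness of an agenda is surjectivity of the associated Boolean map. For unrestricted circuits, Birget (2009) shows that problem to be $\Pi_2^p$-complete.

Several of our tools are borrowed. Representative procedures extend the generalised dictatorships of Grandi and Endriss (2013) to incomplete outcomes. Lemma 2(a) uses the intersection argument of Nehring and Puppe (2007). Lemma 2(c) uses the contagion and ultrafilter arguments familiar from Arrovian theorems (Dietrich & List, 2007; Dokow & Holzman, 2010).

In the reductions, the selector clauses of Lemma 5 are due to Papadimitriou and Wolfe (1988). Splitting a sum into a chain, as in Lemma 7, is in the spirit of the locality reduction of Applebaum, Ishai, and Kushilevitz (2006). Lemma 8 obtains monotonicity from slice functions (Berkowitz, 1982). The borderline between simple and non-simple connectives is the one that Beyersdorff et al. (2009) found for propositional implication, and they also use extra variables in place of constants.

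## 6. Conclusions and Future Work

The $\Pi_2^p$-hardness of safety depends very little on the procedure. Within a complement-free class, one independent, unanimous and non-representative procedure on each large almost free agenda is enough. For classes defined by the standard axioms with an odd number of individuals, the question of Endriss et al. (2012) has a negative answer: every nontrivial safety problem is $\Pi_2^p$-complete. Among systematic procedures with fixed winning coalitions, the only other nontrivial complexity is coNP-completeness. It arises only for procedures that can accept a formula together with its complement.

Two questions remain open. First, for procedures that are neither monotonic, neutral nor complete, our bounds on formula size and degree grow with $n$. We do not know whether absolute constants suffice. Second, at width 2 and over simple connectives we have proved only a coNP upper bound for polynomial-time procedures. It would be useful to know which of these cases can be solved in polynomial time.

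## References

Applebaum, B., Ishai, Y., & Kushilevitz, E. (2006). Cryptography in NC⁰. *SIAM Journal on Computing*, 36(4), 845–888.

Berkowitz, S. J. (1982). On some relationships between monotone and non-monotone circuit complexity. Tech. rep., University of Toronto.

Beyersdorff, O., Meier, A., Thomas, M., & Vollmer, H. (2009). The complexity of propositional implication. *Information Processing Letters*, 109(18), 1071–1077.

Birget, J.-C. (2009). On the circuit-size of inverses. arXiv:0912.3730.

Dietrich, F., & List, C. (2007). Arrow's theorem in judgment aggregation. *Social Choice and Welfare*, 29(1), 19–33.

Dokow, E., & Holzman, R. (2010). Aggregation of binary evaluations. *Journal of Economic Theory*, 145(2), 495–511.

Endriss, U., de Haan, R., & Szeider, S. (2015). Parameterized complexity results for agenda safety in judgment aggregation. In *Proceedings of AAMAS-2015*, 127–136. Revised version: Tech. rep. AC-TR-16-005, TU Wien, 2016.

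Endriss, U., Grandi, U., & Porello, D. (2012). Complexity of judgment aggregation. *Journal of Artificial Intelligence Research*, 45, 481–514. arXiv:1401.5863.

Grandi, U., & Endriss, U. (2013). Lifting integrity constraints in binary aggregation. *Artificial Intelligence*, 199–200, 45–66.

Kirousis, L., Kolaitis, P. G., & Livieratos, J. (2021). On the computational complexity of non-dictatorial aggregation. *Journal of Artificial Intelligence Research*, 72, 137–183.

List, C., & Pettit, P. (2002). Aggregating sets of judgments: An impossibility result. *Economics and Philosophy*, 18(1), 89–110.

MacWilliams, F. J., & Sloane, N. J. A. (1977). *The Theory of Error-Correcting Codes*. North-Holland.

Nehring, K., & Puppe, C. (2007). The structure of strategy-proof social choice. Part I: General characterization and possibility results on median spaces. *Journal of Economic Theory*, 135(1), 269–305.

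Papadimitriou, C. H., & Wolfe, D. (1988). The complexity of facets resolved. *Journal of Computer and System Sciences*, 37(1), 2–13.

Post, E. L. (1941). *The Two-Valued Iterative Systems of Mathematical Logic*. Princeton University Press.

Stockmeyer, L. J. (1976). The polynomial-time hierarchy. *Theoretical Computer Science*, 3(1), 1–22.

Tseitin, G. S. (1968). On the complexity of derivation in propositional calculus. In *Studies in Constructive Mathematics and Mathematical Logic, Part II*, 115–125.
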